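# CONSISTENCY OF MINIMUM DISTANCE ESTIMATORS IN RANDOM COEFFICIENT REGRESSION: A PROOF BY INTERPOLATION

Claude

*Autonomous unpublished manuscript*

Beran and Millar (1994) showed that a minimum distance method consistently estimates the coefficient distribution in a random coefficient regression. They assumed that the slopes are uniformly bounded, that the covariate support is sufficiently rich, and that the intercepts are uniformly bounded or, in the scalar case, tight. This paper derives their theorem from one elementary inequality: at almost every frequency, the characteristic function of the coefficients is close to a fixed linear combination of local averages of the observable distribution. The weights are those of Lagrange interpolation. The proof needs no compactness theorem, analytic continuation or empirical process inequality. It treats the scalar and multivariate cases together, and it removes the assumptions on the intercepts.

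*AMS subject classifications.* Primary 62G05; secondary 62J05.

*Key words and phrases.* Minimum distance, strong identifiability, characteristic function, Lagrange interpolation, weak convergence.

## 1. Introduction

A linear regression whose coefficients change from one individual to the next can be written

$$Y_i=A_i+X_iB_i,\qquad 1\le i\le n. \tag{1.1}$$

The response $Y_i$ and the intercept $A_i$ take values in $R^p$, the slope $B_i$ takes values in $R^q$, and the covariate $X_i$ is a $p\times q$ matrix. Individuals are independent and identically distributed, and their coefficients are independent of their covariates. Only the pairs $(Y_i,X_i)$ are recorded. The problem is to estimate the distribution $F$ of $(A_i,B_i)$.

Beran and Hall (1992) did this by fitting moments, for independent scalar coefficients. For the general model, Beran and Millar (1994) chose $F$ so that the implied distribution of $(Y_i,X_i)$ is nearest to the empirical one. Their main theorem, Proposition 2.3 of their paper, states that this estimator is consistent along triangular arrays, for every metric of weak convergence, under either of two sets of support conditions. We recall the conditions in Section 2.2.

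The substance of the theorem is that closeness of the observable distributions forces closeness of the coefficient distributions. Beran and Millar prove this indirectly, in four steps:

(a) Prokhorov's theorem supplies a subsequential limit of the coefficient distributions.

(b) Uniqueness of Fourier transforms of complex measures identifies the characteristic function of that limit on a restricted set.

(c) Analytic continuation, in one variable or in several according to the case, identifies it everywhere.

(d) A second uniqueness argument identifies the limit itself.

They handle the sampling error with an inequality of Kiefer (1961).

Later work has concerned identification or other estimators. Masten (2018) and Gaillac and Gautier (2021) weakened the conditions for identification, using moment determinacy and quasi-analytic classes. Gaillac and Gautier (2022) and Lim, Ye and Han (2025) obtained rates for different estimators when the design has a density. For the related problem of restricted projections, Cholaquidis and Hernández-Banadik (2026) combined Prokhorov's theorem with moments, and Cholaquidis (2026) obtained sharp stability bounds on a ball from moments and a Remez inequality. Arguments based on moments of the response do not reach the whole Beran–Millar theorem, whose scalar case permits an intercept without moments. We know of no earlier proof of the whole theorem that is simpler than the original.

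This paper replaces (a)–(d) by a direct estimate. Let $\phi_F(t,s)$ be the characteristic function of $(A_i,B_i)$, and let $x^*$ denote the transpose of $x$. As in Beran and Millar, the starting point is

$$E\bigl(e^{i\langle t,Y_i\rangle}\mid X_i=x\bigr)=\phi_F(t,x^*t). \tag{1.2}$$

By (1.2), a local average of $e^{i\langle t,Y_i\rangle}$ approximates $\phi_F(t,u)$ whenever $u=x^*t$ for some $x$ in the covariate support. To reach any other point $s$, take $N$ such points on a line through $s$ and fit a polynomial. For bounded slopes the error is at most $C^N/N!$, uniformly in $F$. Thus $\phi_F(t,s)$ is uniformly close to an explicit, weakly continuous function of the observable distribution. Chebyshev's inequality and Lévy's continuity theorem then give consistency.

The interpolation is one-dimensional whatever $p$ and $q$ may be, so one argument covers both cases of the theorem. No subsequence is extracted, so the intercepts need not be tight.

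The ingredients have their own history. The passage from continuity and strong identifiability to consistency is that of Beran and Millar, in the tradition of Wolfowitz (1957). The local averages are of the type introduced by Nadaraya (1964) and Watson (1964). Polynomial extrapolation of Fourier transforms is an established device in inverse problems [Meister (2007), Isaev and Novikov (2020)], and Khalfin and Klebanov (1994) gave quantitative bounds for measures that share finitely many projections. Gaillac and Gautier (2021), Section 3.3, observed that holding $t$ fixed frees the intercept from restrictions in the identification problem. The contribution here is the resulting short proof of minimum distance consistency.

Section 2 states the results and deduces those of Beran and Millar. Section 3 contains the proofs, including proofs of the two textbook lemmas on which they rest.

## 2. Consistent nonparametric estimation

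### 2.1. Definitions and consistency

We use the following notation:

- $P(F,G)$ is the distribution of $(A+XB,X)$ when $(A,B)\sim F$ and $X\sim G$ are independent.
- $\phi_F(t,s)=\int e^{i\langle t,a\rangle+i\langle s,b\rangle}\,dF(a,b)$, for $t\in R^p$ and $s\in R^q$.
- $\mathbf M$ is the class of all distributions $F$ on $R^{p+q}$ under which $|B|\le M$ almost surely, where $M$ is a fixed finite constant.
- The symbol $\Rightarrow$ denotes weak convergence, and $d$ is any metric for it on the space in question.

The class $\mathbf M$ places no restriction on $A$. It is closed under weak limits because $\{|b|\le M\}$ is a closed set.

Given a covariate distribution $G_0$, put $D_t=\{x^*t: x\in\operatorname{supp}(G_0)\}$. Our only design assumption is the following.

**D.** For every $t\ne0$ in $R^p$ and every $s\in R^q$, there is a $v\in R^q$ such that $s+zv\in D_t$ for infinitely many $z\in[-1,1]$.

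**PROPOSITION 2.1 (Continuity).** *If $F_n\Rightarrow F_0$ and $G_n\Rightarrow G_0$, then $P(F_n,G_n)\Rightarrow P(F_0,G_0)$.*

**PROPOSITION 2.2 (Strong identifiability).** *Let $G_0$ satisfy* D *and let $F_0,F_1,F_2,\ldots$ belong to $\mathbf M$. If $P(F_n,G_n)\Rightarrow P(F_0,G_0)$, then $F_n\Rightarrow F_0$.*

Write $\widehat P_n$ for the empirical distribution of the pairs $(Y_i,X_i)$ and $\widehat G_n$ for that of the $X_i$. A *minimum distance estimator over a class* $\mathbf C_n$ is any $\widehat F_n\in\mathbf C_n$ such that

$$d\bigl[P(\widehat F_n,\widehat G_n),\widehat P_n\bigr]\le\inf_{F\in\mathbf C_n}d\bigl[P(F,\widehat G_n),\widehat P_n\bigr]+\eta_n, \tag{2.1}$$

where $\eta_n\to0$ in probability. If $\widehat F_n$ is not chosen measurably, probability statements about it refer to outer probability.

**PROPOSITION 2.3 (Consistency).** *At sample size $n$, let the observations be iid with distribution $P(F_n,G_n)$, where $F_n\Rightarrow F_0$, $G_n\Rightarrow G_0$ and $G_0$ satisfies* D. *Let $\mathbf C_n\subset\mathbf M$ be nonrandom classes such that*

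$$H_n\Rightarrow F_0\quad\text{for some sequence } H_n\in\mathbf C_n. \tag{2.2}$$

*Then every minimum distance estimator over $\mathbf C_n$ satisfies*

$$d(\widehat F_n,F_0)\to0\quad\text{in probability.}$$

*The convergence is almost sure if the samples are the initial segments of one iid sequence from $P(F_0,G_0)$ and $\eta_n\to0$ almost surely.*

### 2.2. The theorem of Beran and Millar

Beran and Millar minimize over a fixed family $\mathbf F$ that contains the true distributions $F_n$, with tolerance $\eta_n=o_p(n^{-1/2})$. They assume one of the following.

(I) The members of $\mathbf F$ are supported in a common compact set, and $D_t$ has nonempty interior for every $t\neq0$.

(II) $p=q=1$, the family $\mathbf F$ is tight, its slope distributions are supported in a common compact set, and $\operatorname{supp}(G_0)$ has a cluster point.

In both cases $\mathbf F\subset\mathbf M$ for some $M$, and D holds. Under (I), choose $v$ so that $s+v$ is interior to $D_t$; every $z$ close to 1 then qualifies. Under (II), $D_t$ contains a bounded infinite set, and this set lies in $[s-v,s+v]$ when $v$ is large.

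Taking $\mathbf C_n=\mathbf F$ and $H_n=F_n$ in Proposition 2.3 therefore gives their Proposition 2.3 in full, together with the almost sure version that they mention. Likewise, Proposition 2.2 contains their Propositions 2.2 and 2.2′.

Their Proposition 2.4 concerns a discrete estimator. There $\mathbf C_n$ consists of those members of $\mathbf F$ that are empirical distributions of $m_n$ points, with $m_n\to\infty$. Their proof takes the approximation property (2.2) for granted, and Proposition 2.3 gives the result whenever that property holds. It does hold when $\mathbf F$ is the family of all distributions on a compact set: let $H_n$ be the empirical distribution of the first $m_n$ terms of a typical iid sequence from $F_0$. For an arbitrary $\mathbf F$, condition (2.2) is also necessary, since $d(\widehat F_n,F_0)\ge\inf_{H\in\mathbf C_n}d(H,F_0)$.

## 3. Proofs

The first lemma is the classical remainder bound for Lagrange interpolation [Davis (1963), Chapter 3]. The second is Lévy's continuity theorem in its almost everywhere form. That Lévy's theorem can be proved without Prokhorov's is known; see Döbler (2021).

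**LEMMA 3.1.** *Let $z_1,\ldots,z_N$ be distinct points of $[-1,1]$ and put $c_j=\prod_{k\ne j}z_k/(z_k-z_j)$. Every smooth complex-valued function $f$ on $[-1,1]$ satisfies*

$$\Bigl|f(0)-\sum_{j=1}^Nc_jf(z_j)\Bigr|\le\frac{\max|f^{(N)}|}{N!}.$$

PROOF. Put $\Delta=f(0)-\sum_j c_jf(z_j)$. Multiplying $f$ by a constant of modulus 1 to make $\Delta$ real, and then taking real parts, we may assume that $f$ is real. Let $L$ be the polynomial of degree less than $N$ that agrees with $f$ at the $z_j$, so that $\Delta=f(0)-L(0)$. If some $z_j=0$, then $\Delta=0$. Otherwise $f(z)-L(z)-\Delta\prod_j(1-z/z_j)$ vanishes at $0,z_1,\ldots,z_N$. By Rolle's theorem its $N$th derivative vanishes at some $\xi\in[-1,1]$, and so $N!\,|\Delta|=|f^{(N)}(\xi)|\prod_j|z_j|$. □

**LEMMA 3.2.** *Let $\mu_0,\mu_1,\ldots$ be probabilities on $R^k$. If the characteristic functions of the $\mu_n$ converge to that of $\mu_0$ Lebesgue almost everywhere, then $\mu_n\Rightarrow\mu_0$.*

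PROOF. A smooth compactly supported $f$ is the Fourier transform of an integrable function. Hence $\int f\,d\mu_n\to\int f\,d\mu_0$, by Fubini's theorem and dominated convergence. Now let $h$ be continuous with $|h|\le1$, and choose such an $f$ with $0\le f\le1$ and $\int f\,d\mu_0>1-\varepsilon$. The product $hf$ is a uniform limit of smooth compactly supported functions, while $\int|h-hf|\,d\mu_n<\varepsilon$ for $n=0$ and for all large $n$. Thus $\limsup_n|\int h\,d\mu_n-\int h\,d\mu_0|\le2\varepsilon$. □

From here on, $P_0=P(F_0,G_0)$.

**PROOF OF PROPOSITION 2.1.** Characteristic functions of product measures factor, so $F_n\times G_n\Rightarrow F_0\times G_0$ by Lemma 3.2. Apply this to the test function $h(a+xb,x)$, where $h$ is bounded and continuous. □

**PROOF OF PROPOSITION 2.2.** Fix $t\ne0$, $s\in R^q$ and $\varepsilon>0$, and take $v$ from D. Choose $N$ with $(M|v|)^N/N!\le\varepsilon$, and then distinct $z_1,\ldots,z_N\in[-1,1]$ with $u_j=s+z_jv\in D_t$. For $F\in\mathbf M$, the $N$th derivative of $z\mapsto\phi_F(t,s+zv)$ is bounded by $(M|v|)^N$. Lemma 3.1 gives

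$$\Bigl|\phi_F(t,s)-\sum_jc_j\phi_F(t,u_j)\Bigr|\le\varepsilon. \tag{3.1}$$

Next choose $\delta>0$ with $M\delta\sum_j|c_j|\le\varepsilon$. For a distribution $Q$ of $(Y,X)$, define the local averages

$$T_j(Q)=\frac{\int e^{i\langle t,y\rangle}w_j(x)\,dQ(y,x)}{\int w_j(x)\,dQ(y,x)},\qquad w_j(x)=\max\{0,\ \delta-|x^*t-u_j|\},$$

whenever the denominators are positive. By (1.2), $T_j[P(F,G)]$ is a weighted average of values $\phi_F(t,u)$ with $|u-u_j|<\delta$. Since $\phi_F(t,\cdot)$ has Lipschitz constant at most $M$, this average lies within $M\delta$ of $\phi_F(t,u_j)$. Together with (3.1), this yields

$$\Bigl|\phi_F(t,s)-\sum_jc_jT_j[P(F,G)]\Bigr|\le2\varepsilon \tag{3.2}$$

for every $F\in\mathbf M$ and every $G$ for which the $T_j$ are defined.

Each $w_j$ is bounded, continuous and positive at a point of $\operatorname{supp}(G_0)$. The denominators are therefore positive at $P_0$, and $T_j[P(F_n,G_n)]$ is defined for large $n$ and tends to $T_j(P_0)$. Applying (3.2) to $(F_n,G_n)$ and to $(F_0,G_0)$, we obtain

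$$\limsup_n|\phi_{F_n}(t,s)-\phi_{F_0}(t,s)|\le4\varepsilon.$$

Thus $\phi_{F_n}\to\phi_{F_0}$ off the null set $\{t=0\}$, and Lemma 3.2 gives $F_n\Rightarrow F_0$. □

**PROOF OF PROPOSITION 2.3.** For bounded continuous $h$, the average $\int h\,d\widehat P_n$ has variance at most $\sup|h|^2/n$. Its mean tends to $\int h\,dP_0$ by Proposition 2.1. Every $d$-ball about $P_0$ contains a weak neighborhood specified by finitely many such $h$, so Chebyshev's inequality gives $d(\widehat P_n,P_0)\to0$ in probability.

Taking marginals, $d(\widehat G_n,G_0)\to0$ in probability. By (2.2) and Proposition 2.1, the same holds for $d[P(H_n,\widehat G_n),P_0]$. Comparing $\widehat F_n$ with $H_n$ in (2.1), we find

$$d\bigl[P(\widehat F_n,\widehat G_n),P_0\bigr]\le d\bigl[P(H_n,\widehat G_n),P_0\bigr]+2d(\widehat P_n,P_0)+\eta_n\to0 \tag{3.3}$$

in probability.

By (2.2), $F_0\in\mathbf M$. Proposition 2.2 then says that for every $\varepsilon>0$ there is a $\gamma>0$ such that $F\in\mathbf M$ and $d[P(F,G),P_0]<\gamma$ imply $d(F,F_0)<\varepsilon$. In view of (3.3), $d(\widehat F_n,F_0)\to0$ in probability.

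For a single iid sequence, the strong law and Fubini's theorem show that, with probability 1, the characteristic function of $\widehat P_n$ converges almost everywhere to that of $P_0$. Lemma 3.2 gives $\widehat P_n\Rightarrow P_0$ almost surely, and each later convergence above is then almost sure. □
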